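\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Reinforcement Learning for Jump-Diffusions:\\ Optimal Sample Complexity and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when jumps make continuous-time reinforcement learning statistically harder. The state is driven by known additive $\alpha$-stable noise, which is Brownian when $\alpha=2$, together with a drift and jumps of activity at most $\beta\in[1,2]$. The drift and the jumps are controlled and unknown, and no modulus of continuity is imposed on them. The learner has a class $\cH$ of candidates containing the optimal value function and q-function. If $\beta<\alpha$, the minimax number of episodes needed to find an $\varepsilon$-optimal policy is of order $\varepsilon^{-2}\log|\cH|$, uniformly in the time step. Uniformly random actions suffice, and no Bellman completeness, coverage or convexity assumption is needed. With Brownian noise this covers controlled jumps of every activity below two, and on fine grids the constant does not depend on the state dimension. If $\beta>\alpha$, every algorithm needs of order $|\cH|$ episodes in the worst case, even with one state variable, two actions and known dynamics. For $\beta<\alpha$ we also prove an oracle inequality, a regret bound with arbitrarily small exponent for the entropy-regularized problem, and global convergence of an off-policy q-learning recursion. The main tool is a self-exciting test function for the martingale orthogonality conditions.
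\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) now has a general formal theory. \citet{WZZ} model exploration by entropy-regularized stochastic policies. \citet{JZa,JZb} characterize value functions and q-functions by a martingale property, which is enforced on data by making temporal differences orthogonal to adapted test functions. \citet{GLZ} carry this theory over to jump-diffusions and find that the resulting algorithms look the same with and without jumps. They leave convergence and regret open. The question behind their work therefore remains: does learning with jumps need the same amount of \emph{data} as learning without them?

There is reason for doubt. In a general Markov decision process, knowing a small class that contains the optimal value function does not make learning easy \citep{KAL,WAS}, even with offline data of good coverage \citep{FKSX}. Diffusions escape these lower bounds when the control enters through the drift, because Girsanov's theorem and energy inequalities then apply. Controlled jumps take both tools away. If infinitely many jumps depend on the action, different policies generally induce mutually singular path laws. The action affects the value function through a nonlocal operator whose order can exceed one. Moreover, a jump can put the state in a set that the noise alone would almost never find.

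Our first contribution is an answer to this question for systems with additive noise. It depends on the index $\alpha$ of the noise and the order $\beta$ of the controlled part, where a drift has order one. For fixed small $\varepsilon$ and a large candidate class $\cH$, the minimax number of episodes needed to find an $\varepsilon$-optimal policy is
\[
\text{of order }\ \varepsilon^{-2}\log|\cH|\quad\text{if }\beta<\alpha,
\qquad\qquad
\text{at least }\ |\cH|/8\quad\text{if }\beta>\alpha .
\]
Thus, under Brownian noise, controlled jumps of any activity below two leave the rate of supervised learning intact. This includes jumps of infinite variation and arbitrarily rough dependence on the state. Under pure-jump noise, even drift control undergoes an exponential change in complexity at $\alpha=1$.

Our second contribution is the method behind the upper bound. We prove a dimension-free reverse H\"older inequality, which says that no control can keep the state away from a set that the free noise visits. We then build a test function in which each large increment raises the weight of the observations that follow, for as long as the noise has not erased that increment. In the resulting weighted norm, the Bellman equation is a contraction. This gives an oracle inequality for arbitrary finite classes, a regret bound, and a convergent stochastic approximation scheme. The algorithms use grid observations only and never decide whether an increment contains a jump.

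We compare these results with four groups of papers. (1) The closest work is \citet{Mou}, who shows that ellipticity yields oracle inequalities for off-policy learning of drift-controlled diffusions with convex classes. That paper allows an unknown state-dependent diffusion matrix, which we do not, but it has no jumps. (2) \citet{MWZZ} assume a known diffusion coefficient and express the value function through the uncontrolled process and the Gibbs exponent. We use the same representation in Section~\ref{sec:cand}. (3) \citet{TZ} bound the regret of q-learning under drift control, assuming stability of the stochastic approximation. \citet{GHZ} treat linear--convex models with uncontrolled jumps, and \citet{BHX} obtain logarithmic regret for diffusions with linearly parametrized drift; the learning algorithms in these last two papers estimate the model. (4) In discrete time, \citet{XJ} learn from realizability alone under a strong pointwise coverage assumption, and \citet{ZW} study Bellman residuals through test functions. Here coverage is proved, in an integrated form.

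Several ingredients have classical ancestors. The condition $\beta<\alpha$ is the usual subcriticality condition for perturbations of stable generators \citep{BJ,CW}. The proof of the reverse H\"older inequality uses the moving exponent of \citet{Gross}, in the spirit of the Harnack inequality of \citet{Wang}. Recursively defined weights appear in emphatic temporal-difference learning \citep{SMW}, and our selection rule is a median-of-means tournament \citep{LM,LL}.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:theory} develops the weighted theory, and Section~\ref{sec:alg} gives the algorithms and their guarantees. Section~\ref{sec:jumps} establishes the phase transition, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Problem Formulation and Preliminaries}\label{sec:form}

Fix $\alpha\in(0,2]$. Let $Z$ be the L\'evy process in $\mathbb{R}^d$ whose coordinates are independent with characteristic function $\exp(-t|u|^\alpha/2)$. For $\alpha=2$ it is a standard Brownian motion. We write $P_s\varphi(x)=\E\varphi(x+Z_s)$ for its semigroup and $\cL^0$ for its generator. The Euclidean norm is $|\cdot|$, and all functions are measurable.

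\subsection{Controlled jump-diffusions}

On the horizon $[0,1]$ the state follows
\begin{equation}\label{eq:sde}
dX_t=b(t,X_{t-},a_t)\,dt+\int\gamma(t,X_{t-},a_t,z)\,\widetilde N(dt,dz)+dZ_t .
\end{equation}
Here $a_t\in\cA$ is the action, and $\widetilde N$ is a compensated Poisson random measure with intensity $\nu(dz)dt$, independent of $Z$. The law of $X_0$ is arbitrary and may be a point mass. The learner knows $\alpha$ but not $b$, $\gamma$ or $\nu$. A known invertible matrix in front of $dZ$ can be removed by a linear change of variables.

\begin{assumption}\label{ass}
For each constant action, \eqref{eq:sde} is weakly well posed, with transition kernels measurable in the state and the action. For some $\beta\in[1,2]$ and $B>0$,
\[
|b(t,x,a)|+\int\big(|\gamma(t,x,a,z)|^\beta\wedge|\gamma(t,x,a,z)|\big)\,\nu(dz)\le B\qquad\text{for all }(t,x,a).
\]
\end{assumption}

This assumption is in force throughout. Jumps of finite variation correspond to $\beta=1$. The generator of \eqref{eq:sde} is $\cL^0+\cB$, where
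\[
\cB u(x)=b\cdot\nabla u(x)+\int\big(u(x+\gamma)-u(x)-\gamma\cdot\nabla u(x)\big)\,\nu(dz).
\]

\subsection{Grid sampling and the objective}

We use the grid sampling scheme of \citet{GLZ}. Let $\Delta=1/L$, $t_i=i\Delta$ and $X_i=X_{t_i}$. An action $a_i$ is drawn at $t_i$ and held until $t_{i+1}$. Sums over $i$ run over $0\le i<L$. Let $(\cF_t)$ be the underlying filtration, with $a_i$ being $\cF_{t_i}$-measurable, and put $\E_i=\E[\,\cdot\,|\cF_{t_i}]$. At time $t_{i+1}$ the learner sees $X_{i+1}$ and a reward $R_i$, where
\[
\E_iR_i=r_i(X_i,a_i)\Delta,\qquad |r_i|\le B,\qquad \E_iR_i^2\le B^2\Delta,
\]
and $r$ is unknown. A terminal reward $h$ can be included by adding $h(X_{i+1})-h(X_i)$ to $R_i$, provided these bounds are preserved.

Let $da$ be a fixed probability measure on $\cA$. A policy is a family of densities $\pi_i(\cdot|x)$ with respect to $da$. Its value at temperature $\theta\ge0$ is
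\[
V(\pi)=\E^\pi\sum_i\big(R_i-\theta\Delta\log\pi_i(a_i|X_i)\big),\qquad V^*=\sup_\pi V(\pi).
\]
We treat two cases together. In the \emph{classical case}, $\theta=0$, $\cA$ is finite and $da$ is uniform. In the \emph{exploratory case}, $\theta>0$ and $\cA$ is arbitrary.

\subsection{Candidate value functions and q-functions}\label{sec:cand}

A \emph{candidate} is a bounded function $f=(f_i(x,a))_{i<L}$. In the classical case, let $\cS f=\max_af$ and let $\pi^f$ be a greedy policy. In the exploratory case, let $\cS f=\theta\log\int e^{f/\theta}da$ and $\pi^f=e^{(f-\cS f)/\theta}$. In both cases $\pi^f$ maximizes $\int(f-\theta\log\pi)\pi\,da$, and the maximum is $\cS f$. Hence
\begin{equation}\label{eq:S}
\int(f-g)\pi^g\,da\le\cS f-\cS g\le\int(f-g)\pi^f\,da .
\end{equation}
A candidate defines a q-function and a value function by
\[
q^f=f-\cS f,\qquad J^f_i=\Delta\sum_{j\ge i}P_{t_j-t_i}\cS f_j,\qquad J^f_L=0 .
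\]
This is only a change of variables. Every bounded pair $(J,q)$ with $J_L=0$ and the usual normalization $\cS q=0$ arises in this way, from $f_i=q_i+(J_i-P_\Delta J_{i+1})/\Delta$.

The temporal difference of q-learning and the Bellman residual are
\[
\TD_i^f=J^f_{i+1}(X_{i+1})-J^f_i(X_i)+R_i-q^f_i(X_i,a_i)\Delta,\qquad \delta_i^f(X_i,a_i)=\E_i\TD^f_i/\Delta .
\]
For $i<j$ and bounded functions $\varphi,\varphi_j$ of the state, define the following functions of $(X_i,a_i)$:
\[
D_{ij}\varphi=\E_i\big[P_{t_j-t_{i+1}}\varphi(X_{i+1})\big]-P_{t_j-t_i}\varphi(X_i),\qquad (\cD\varphi)_i=\sum_{j>i}D_{ij}\varphi_j .
\]
Since $J^f_i=\Delta\cS f_i+P_\Delta J^f_{i+1}$, we have
\begin{equation}\label{eq:res}
\delta^f=r+\cD\cS f-f .
\end{equation}
Backward recursion gives a unique $f^*$ with $\delta^{f^*}=0$. We denote the associated objects by $J^*,q^*,\pi^*$. The function $f^*$ is the grid version of $r+\cB J^*$, the Hamiltonian without its noise term.

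Summing the temporal differences of $f^*$ gives $V(\pi)=\E J_0^*(X_0)+\E^\pi\sum_i\Delta(q_i^*-\theta\log\pi_i)$. So $\pi^*$ is optimal, and $J^*$ and $q^*$ are the optimal value function and q-function. Together with \eqref{eq:S}, the same identity yields
\begin{equation}\label{eq:gap}
V^*-V(\pi^f)=\E^{\pi^f}\sum_i\Delta(q^f_i-q^*_i)\le\E^{\pi^f}\sum_i\Delta\int(f_i-f_i^*)(\pi^f_i-\pi^*_i)\,da .
\end{equation}

All candidates, including $f^*$, are taken to be bounded by a constant $R$. Lemma~\ref{lem:td} shows that this is no restriction on $f^*$ when $\beta<\alpha$. Put $A=|\cA|$ in the classical case and $A=e^{2R/\theta}$ in the exploratory case, so that $\pi^f\le A$. Data are generated by a behavior policy $\mu\ge1/A$. Uniformly random actions, $\mu\equiv1$, are always allowed. Expectations without a superscript refer to $\mu$.

\section{q-Learning Theory}\label{sec:theory}

In this section and the next we assume $\beta<\alpha$. Put
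\[
\kappa=1-\beta/\alpha,\qquad k(s)=Bs^{\kappa-1},\qquad k_l=\int_{(l-1)\Delta}^{l\Delta}k(s)\,ds\le\frac B\kappa\,\frac{(l\Delta)^\kappa}{l}.
\]
For $s\le1$ and $\ell=s^{1/\alpha}$, Assumption~\ref{ass} gives
\begin{equation}\label{eq:k}
\frac{|b|}{\ell}+\int\Big(\frac{|\gamma|^2}{\ell^2}\wedge\frac{|\gamma|}{\ell}\Big)\nu(dz)\le k(s).
\end{equation}
Thus $k(s)$ measures the strength of the control at the scale reached by the noise in time $s$. It is integrable exactly when $\beta<\alpha$.

Constants $C$ may depend on $\alpha,\beta,B,R,A$, on the exponents in use, and on the parameter $\lambda$ introduced below. They never depend on $\Delta$, the candidate class or the number of episodes. Dependence on $d$ enters only through Lemma~\ref{lem:M}(ii); see Remark~\ref{rem:dim}.

\subsection{Comparison with the free noise}

Write $P_s^{(m)}\varphi=(P_s|\varphi|^m)^{1/m}$ and $\Gamma(u)=\cL^0(u^2)-2u\cL^0u$.

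\begin{lemma}\label{lem:noise}
Let $\varphi$ be bounded, $m>1$, $s>0$, $\ell=s^{1/\alpha}$ and $u=P_s\varphi$. There is $H\ge1$, depending only on $\alpha$, such that the following hold.
\begin{enumerate}
\item[(i)] $|\nabla u|\le C\ell^{-1}P_s^{(m)}\varphi$, and $|u(x+v)-u(x)-v\cdot\nabla u(x)|\le C|v|^2\ell^{-2}P_s^{(m)}\varphi(x)$ for $|v|\le2\ell$.
\item[(ii)] If $\inf\varphi>0$, then for all $v$,
\[
\log\frac{u(x+v)}{u(x)}\ge v\cdot\nabla\log u(x)-\frac{H|v|^2}{2\ell^2},\qquad
\frac{P_s(\varphi\log\varphi)}{u}-\log u\ge\frac{\ell^2|\nabla\log u|^2}{2H}.
\]
\item[(iii)] $P_s|\varphi|\le(s'/s)^{d/\alpha}P_{s'}|\varphi|$ for $s'\ge s$.
\item[(iv)] $\Gamma(u)\le\|\varphi\|_\infty^2/s$.
\end{enumerate}
\end{lemma}

The next lemma replaces Girsanov's theorem. It compares marginal laws, and so it applies even when the path laws are singular.

\begin{lemma}[reverse H\"older inequality]\label{lem:rh}
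Let $m>1$ and $t\le1$. For every control, every stopping time $\tau\le t$ and every bounded $\varphi\ge0$,
\[
\big(P_{t-\tau}\varphi(X_\tau)\big)^m\le C\,\E\big[\varphi(X_t)^m\,\big|\,\cF_\tau\big],
\]
where $C$ depends only on $(\alpha,\beta,B,m)$.
\end{lemma}

For $i<j$ define the observable indicator
\[
I_{ij}=\one\big\{j-i\le d\ \text{ or }\ |X_{i+1}-X_i|^\alpha>t_j-t_i\big\}.
\]
Apart from the $d$ most recent steps, it marks the increments that the noise has not yet erased by time $t_j$.

\begin{lemma}\label{lem:step}
Let $p\in(1,2]$, $l=j-i\ge1$, and let $\varphi$ be bounded. Then $|D_{ij}\varphi|\le Ck_l\|\varphi\|_\infty$ and
\[
|D_{ij}\varphi|\le Ck_l\big(\E_i|\varphi(X_j)|^p\big)^{1/p}+Ck_l^{1-1/p}\big(\E_i[I_{ij}|\varphi(X_j)|^p]\big)^{1/p}.
\]
The last term is absent if $\gamma=0$.
\end{lemma}

\begin{lemma}\label{lem:td}
$\|f^*\|_\infty$ is bounded by a constant depending only on $(\alpha,\beta,B)$. Every candidate satisfies $|\delta^f|\le C$ and $\E_i(\TD_i^f)^2\le C\Delta$.
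\end{lemma}

\subsection{Self-exciting weights}

The sum $\sum_lk_l$ stays bounded as $\Delta\to0$, but $\sum_lk_l^{1-1/p}$ does not. So the indicator in Lemma~\ref{lem:step} cannot be discarded, and we build it into the norm. Fix $p\in(1,2]$ and $\lambda>0$, put $c=(p-1)\kappa/2$, and define along each episode
\begin{equation}\label{eq:M}
M_j=1+\lambda\sum_{i<j}M_iw_{ij},\qquad w_{ij}=(t_j-t_i)^c\Big(\frac1{j-i}+I_{ij}\Big).
\end{equation}
The weight $M_j$ is a known function of $X_0,\dots,X_j$. Define the weighted and unweighted norms
\[
\|\varphi\|_M=\Big(\E\sum_i\Delta M_i|\varphi_i(X_i,a_i)|^p\Big)^{1/p},\qquad
\|\varphi\|_s=\Big(\E\sum_i\Delta|\varphi_i(X_i,a_i)|^s\Big)^{1/s}.
\]

\begin{lemma}\label{lem:M}
(i) There is $C_0=C_0(\alpha,\beta,B,p)$ such that $\|\cD\varphi\|_M^p\le(C_0/\lambda)\|\varphi\|_M^p$ for all bounded functions $\varphi$ of time and state.

(ii) For every $s\ge1$, $\max_j\E M_j^s\le C$. Consequently $\|\varphi\|_p\le\|\varphi\|_M\le C\|\varphi\|_s$ for every $s>p$.
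\end{lemma}

\begin{remark}[dimension]\label{rem:dim}
The proof shows that the constant in (ii), and with it every later constant, is independent of $d$ in two situations. The first is Brownian noise on a fine grid: $\alpha=2$ and $\Delta\le d^{-1-2/c}$ for the values of $p$ in use. The second is $\gamma=0$, with $I_{ij}$ omitted from \eqref{eq:M}.
\end{remark}

From now on $\lambda\ge C_0(2A^2)^p$ is fixed. The next result says that the unobservable difference of two Bellman residuals equals the known function $g-f$, up to a relative error of one half.

\begin{proposition}[contraction]\label{prop:con}
For all candidates $f$ and $g$,
\[
\|\delta^f-\delta^g+(f-g)\|_M\le\tfrac12\|f-g\|_M .
\]
\end{proposition}

The same estimate shows that randomizing the actions explores the state space.

\begin{proposition}[coverage]\label{prop:cov}
For every policy $\pi\le A$ and every bounded function $\varphi\ge0$ of time and state,
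\[
\E^\pi\sum_i\Delta\varphi_i(X_i)\le C\|\varphi\|_M,\qquad\text{and}\qquad
\E^\pi\sum_i\Delta\varphi_i(X_i)\le C\|\varphi\|_s\quad\text{for every }s>1 .
\]
Moreover, $V^*-V(\pi^f)\le C\|f-f^*\|_M$ for every candidate $f$.
\end{proposition}

\section{q-Learning Algorithms}\label{sec:alg}

Let $\cH$ be a finite class of candidates, and fix $p\in(1,2)$; for example, $p=3/2$. In one episode, the score of $f$ against $g$ is the martingale orthogonality statistic
\[
T(f,g)=\sum_i\xi_i\,(\TD^f_i+\TD^g_i),\qquad \xi_i=M_i\big[\operatorname{sgn}(f_i-g_i)\,|f_i-g_i|^{p-1}\big](X_i,a_i).
\]
Note that $T(f,g)=-T(g,f)$. Taking $p<2$ prevents the unbounded weights from affecting the rate.

\medskip\noindent\textbf{Algorithm 1.} The inputs are $\cH$, a confidence parameter $\eta\in(0,1)$, and $n$ independent episodes of $\mu$.
\begin{enumerate}
\item Let $n_0$ be the least odd integer with $n_0\ge8\log(2|\cH|/\eta)$. If $n<n_0$, return any candidate. Otherwise form $n_0$ disjoint groups of $\lfloor n/n_0\rfloor$ episodes.
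\item For $f,g\in\cH$, let $\widehat T(f,g)$ be the median of the group averages of $T(f,g)$.
\item Return $\hat f\in\arg\max_{f\in\cH}\min_{g\in\cH}\widehat T(f,g)$ and the policy $\pi^{\hat f}$.
\end{enumerate}

\begin{theorem}[oracle inequality]\label{thm:main}
Let $\beta<\alpha$. For every time step and every finite class $\cH$, with probability at least $1-\eta$,
\[
V^*-V(\pi^{\hat f})+\|\hat f-f^*\|_M\le C\Bigg(\min_{f\in\cH}\|f-f^*\|_2+\sqrt{\frac{\log(2|\cH|/\eta)}{n}}\Bigg).
\]
\end{theorem}

The right-hand side is the usual bound for regression from noisy values of $f^*$, although $f^*$ is never observed. The class has to approximate this one function only, and only in mean square under the law of the data. An infinite class can be replaced by a net. For example, a bounded Lipschitz parametrization with $m$ parameters gives a statistical error of order $\sqrt{m\log n/n}$.

In the exploratory case every $\pi^f$ is an admissible behavior policy, so the algorithm can run on its own data. Divide the episodes into epochs $e=0,1,\dots$ of length $2^e$. Use $\mu\equiv1$ in epoch $0$. In epoch $e+1$, use the policy that Algorithm~1 returns from the data of epoch $e$ with $\eta=2^{-e-1}$.

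\begin{theorem}[regret]\label{thm:regret}
Let $\beta<\alpha$, $\theta>0$ and $f^*\in\cH$. For every $\iota\in(0,1/2)$, if $p=2-\iota$, the policies $\pi^{(1)},\pi^{(2)},\dots$ used in successive episodes satisfy
\[
\E\sum_{m=1}^n\big(V^*-V(\pi^{(m)})\big)\le C\,n^{\iota}\log(2n|\cH|),
\]
where $C$ also depends on $\theta$ and $\iota$.
\end{theorem}

Algorithm~1 compares all pairs of candidates. For linear classes it can be replaced by a recursion. Let $f_\phi=\phi\cdot\Psi$, where $|\Psi_i(x,a)|\le1$, and let $\Pi$ be the projection onto the ball $\{|\phi|\le R\}$. Take $p=2$ in \eqref{eq:M}, and after the $n$-th episode of $\mu$ set
\begin{equation}\label{eq:sa}
\phi_{n+1}=\Pi\Big(\phi_n+\frac{2}{\sigma(n+1)}\sum_iM_i\Psi_i(X_i,a_i)\,\TD_i^{f_{\phi_n}}\Big).
\end{equation}
This is a projected form of the episodic off-policy update of \citet{JZb} and \citet{GLZ}, with test function $M\Psi$ and with the value function tied to the q-function.

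\begin{theorem}[global convergence]\label{thm:sa}
Let $\beta<\alpha$. Suppose that $f^*=f_{\phi^*}$ with $|\phi^*|\le R$, and that $\E\sum_i\Delta\Psi_i\Psi_i^\top\succeq\sigma I$ with $\sigma>0$. Then, for every $\phi_1$ in the ball and every $n\ge2$,
\[
\E|\phi_n-\phi^*|^2\le\frac{C}{\sigma^2n},\qquad \E\big[V^*-V(\pi^{f_{\phi_n}})\big]\le\frac{C}{\sigma\sqrt n}.
\]
\end{theorem}

\section{Effects of Jumps: A Phase Transition}\label{sec:jumps}

We now allow any $\alpha\in(0,2]$ and $\beta\in[1,2]$. Take $\theta=0$ and $\cA=\{-1,1\}$, and fix $d\ge1$ and $B,R\ge2$. Let $n^*(\varepsilon,K)$ be the least $n$ with the following property. For every time step and every class $\cH$ of at most $K$ candidates bounded by $R$, some algorithm uses $n$ episodes and returns an $\varepsilon$-optimal policy with probability at least $3/4$, in every model with $f^*\in\cH$. The algorithm may choose its actions adaptively.

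\begin{theorem}[phase transition]\label{thm:phase}
Let $\varepsilon\le1/4$ and $K\ge64$.
\begin{enumerate}
\item[(i)] If $\beta<\alpha$, then $C^{-1}\varepsilon^{-2}\log K\le n^*(\varepsilon,K)\le C\varepsilon^{-2}\log K$.
\item[(ii)] If $\beta>\alpha$, then $K/8\le n^*(\varepsilon,K)\le C\varepsilon^{-2}K\log K$.
\end{enumerate}
The lower bound in (ii) holds for all sufficiently small $\Delta$, even if the learner knows the dynamics and sees the whole path. For $\alpha<1$ it holds with $\gamma=0$.
\end{theorem}

So for $\beta>\alpha$ no method substantially improves, in its dependence on $K$, on trying the candidates one by one. The mechanism is simple. Jumps of size $w$ may arrive at rate $w^{-\beta}$. Modulo $w$ they are invisible, and their compensator moves the state through one period in time $w^\beta$. The noise needs time $w^\alpha$ to do the same. When $\beta>\alpha$ and $w$ is small, the agent can therefore hold the state in an arbitrarily small part of the period, and a reward can be hidden there.

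\section{Conclusions}\label{sec:concl}

The statistical cost of jumps is decided by a comparison between the order of the control and the order of the noise. When the noise dominates, the martingale conditions of q-learning, with suitable test functions, attain the rate of supervised learning. This gives a quantitative form to the view of \citet{GLZ} that one method can serve diffusions and jump-diffusions alike. When the control dominates, the required number of episodes is exponential in $\log|\cH|$.

Our results assume bounded coefficients and known additive noise, and the constants grow quickly with $B$, $A$ and $1/(\alpha-\beta)$. We have not treated the critical line $\beta=\alpha$. Its endpoint $\beta=\alpha=2$ contains controlled volatility as a limit, so the two portfolio problems of \citet{GLZ} lie outside our theorems. The optimal cumulative regret at temperature zero is not determined here either.

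\appendix
\section{Proofs}

We use the following Gronwall inequality. If $e\in(0,1)$ and finite numbers $x_0,\dots,x_L\ge0$ satisfy
\begin{equation}\label{eq:gron}
x_j\le C+C\sum_{l=1}^j\frac{(l\Delta)^e}{l}\,x_{j-l},
\end{equation}
then $\max_jx_j$ is bounded independently of $\Delta$. Indeed, $\sum_l l^{-1}(l\Delta)^e\exp(-\varrho l\Delta)\le\int_0^\infty s^{e-1}\exp(-\varrho s)\,ds\le1/(2C)$ for large $\varrho$, and then $\max_j\exp(-\varrho t_j)x_j\le2C$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:noise}]
A one-dimensional symmetric stable density is smooth, positive and unimodal. For $\alpha<2$ it is comparable to $(1+|z|)^{-1-\alpha}$, and its first two derivatives are $O((1+|z|)^{-1-\alpha})$ \citep[Chapter 2]{Zol}. So its logarithm has a bounded second derivative, as it also does for $\alpha=2$. The density $\mathsf p_s$ of $Z_s$ is a product of rescaled copies. Hence $\nabla^2\log\mathsf p_s$ is diagonal with entries bounded by $H/\ell^2$. Scaling and unimodality give (iii).

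Put $\zeta=-\nabla\log\mathsf p_s(Z_s)$. By Taylor's formula,
\[
\Lambda_v:=\frac{\mathsf p_s(Z_s-v)}{\mathsf p_s(Z_s)}=\exp(v\cdot\zeta+\epsilon_v),\qquad|\epsilon_v|\le\frac{H|v|^2}{2\ell^2}.
\]
Since $\E\Lambda_v=1$, we get $\E e^{v\cdot\zeta}\le\exp(H|v|^2/(2\ell^2))$ for all $v$. Also,
\[
u(x+v)=\E[\varphi(x+Z_s)\Lambda_v],\qquad\nabla u(x)=\E[\varphi(x+Z_s)\zeta].
\]
By the sub-Gaussian bound, the $L^{m/(m-1)}$ norm of $v\cdot\zeta$ is at most $C|v|/\ell$. For $|v|\le2\ell$, the norm of $\Lambda_v-1-v\cdot\zeta$ is at most $C|v|^2/\ell^2$. H\"older's inequality proves (i).

For (ii), let $\mathbb Q$ have density $\varphi(x+Z_s)/u(x)$. Then $\E^{\mathbb Q}\zeta=\nabla\log u(x)$ and $u(x+v)/u(x)=\E^{\mathbb Q}\Lambda_v$, so Jensen's inequality gives the first claim. The left-hand side of the second claim is the relative entropy of $\mathbb Q$. It is at least $v\cdot\E^{\mathbb Q}\zeta-\log\E e^{v\cdot\zeta}$ for every $v$, and we take $v=\ell^2\nabla\log u(x)/H$.

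For (iv), translation invariance and Jensen's inequality give $P_v\Gamma(\psi)\ge\Gamma(P_v\psi)$. Hence $P_s\varphi^2-u^2=\int_0^sP_v\Gamma(P_{s-v}\varphi)\,dv\ge s\Gamma(u)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rh}]
The inequality is preserved under bounded pointwise limits of $\varphi$. We may therefore assume that $\varphi$ is smooth with bounded derivatives and $\inf\varphi>0$. For $s\le t$ define
\[
\rho(s)=1+\frac{(m-1)\kappa}{B}\int_0^sk(t-v)\,dv\in[1,m],\qquad u=P_{t-s}(\varphi^{\rho(s)}),\qquad U=u^{m/\rho(s)} .
\]
Then $U(t,\cdot)=\varphi^m$, and $U(s,\cdot)\ge(P_{t-s}\varphi)^m$ by Jensen's inequality. Put $\ell=(t-s)^{1/\alpha}$ and $y=\ell|\nabla\log U|$.

With $\rho$ frozen, $U$ is a convex function of a solution of $(\partial_s+\cL^0)u=0$, so it is a subsolution. By Lemma~\ref{lem:noise}(ii), its derivative in $\rho$ satisfies
\[
\partial_\rho\log U=\frac m{\rho^2}\Big(\frac{P_{t-s}(\varphi^\rho\log\varphi^\rho)}{u}-\log u\Big)\ge\frac{y^2}{2mH}.
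\]
Therefore $(\partial_s+\cL^0)U\ge\rho'(s)\,Uy^2/(2mH)$.

Next consider $\big(U(x+\gamma)-U(x)-\gamma\cdot\nabla U(x)\big)/U(x)$. For $|\gamma|\le\ell$ it is at least $-mH|\gamma|^2/(2\ell^2)$, by Lemma~\ref{lem:noise}(ii) and $e^z\ge1+z$. For $|\gamma|>\ell$ it is at least $-(1+y)|\gamma|/\ell$, because $U\ge0$. By \eqref{eq:k}, $\cB U\ge-k(t-s)(mH+y)U$ for every action. Adding the two bounds,
\[
(\partial_s+\cL^0+\cB)U\ge k(t-s)\,U\Big(\frac{(m-1)\kappa}{2mHB}\,y^2-y-mH\Big)\ge-C_1k(t-s)\,U .
\]
By It\^o's formula, $\exp\big(C_1\int_0^sk(t-v)dv\big)U(s,X_s)$ is a bounded submartingale. Optional stopping proves the lemma with $C=\exp(C_1B/\kappa)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
Condition on $\cF_{t_i}$, so that $X_i$ and $a_i$ are constants, and put $m=\sqrt p$. By Lemma~\ref{lem:noise}(i) and \eqref{eq:k},
\begin{equation}\label{eq:BP}
|\cB P_s\varphi(x)|\le Ck(s)P_s^{(m)}\varphi(x)+\int_{|\gamma|^\alpha>s}P_s|\varphi|(x+\gamma)\,\nu(dz)\le Ck(s)\|\varphi\|_\infty .
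\end{equation}
It\^o's formula gives
\[
D_{ij}\varphi=\E_i\int_{t_i}^{t_{i+1}}\cB P_{t_j-s}\varphi(X_s)\,ds
\]
for smooth $\varphi$. By \eqref{eq:BP} and dominated convergence, this extends to bounded $\varphi$. The first claim follows.

Let $\mathcal T$ be the set of times $s\in(t_i,t_{i+1})$ at which the Poisson measure produces a jump with $|\gamma|^\alpha>t_j-s$. The process $Z$ does not jump at these times. By \eqref{eq:BP} and the compensation formula,
\begin{equation}\label{eq:split}
|D_{ij}\varphi|\le C\,\E_i\int_{t_i}^{t_{i+1}}k(t_j-s)P^{(m)}_{t_j-s}\varphi(X_s)\,ds+\E_i\sum_{s\in\mathcal T}P_{t_{i+1}-s}u(X_s),
\end{equation}
where $u=P_{(l-1)\Delta}|\varphi|$. Lemma~\ref{lem:rh}, applied to $|\varphi|^m$, gives
\begin{equation}\label{eq:Pm}
P^{(m)}_{t_j-s}\varphi(X_s)\le C\big(\E[|\varphi(X_j)|^p\,|\,\cF_s]\big)^{1/p}.
\end{equation}
By Jensen's inequality, the first term in \eqref{eq:split} is at most $Ck_l(\E_i|\varphi(X_j)|^p)^{1/p}$.

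By \eqref{eq:k}, the point process $\mathcal T$ has intensity at most $k(t_j-s)$. Hence $\E_i\exp|\mathcal T|\le\exp(2k_l)$. As $|\mathcal T|$ is an integer and $k_l\le B/\kappa$, every positive moment of $|\mathcal T|$ is at most $Ck_l$.

Let $O=\{y:|y-X_i|^\alpha\le l\Delta\}$ if $l>d$, and $O=\emptyset$ otherwise. Then $I_{ij}=\one\{X_{i+1}\notin O\}$. We split $u=u\one_O+u\one_{O^c}$ in \eqref{eq:split}.

If $y\in O$, then $|y-X_i|\le2((l-1)\Delta)^{1/\alpha}$ and $(l/(l-1))^{d/\alpha}\le3$, because $\alpha>1$ and $l-1\ge d$. By Lemma~\ref{lem:noise}(i), (iii) and \eqref{eq:Pm},
\[
u(y)\le CP^{(m)}_{(l-1)\Delta}\varphi(X_i)\le CP^{(m)}_{l\Delta}\varphi(X_i)\le C\big(\E_i|\varphi(X_j)|^p\big)^{1/p}.
\]
So $u\one_O$ contributes at most $Ck_l(\E_i|\varphi(X_j)|^p)^{1/p}$.

For the other part, let $Y_s=\E[I_{ij}|\varphi(X_j)|^m\,|\,\cF_s]$. Apply Lemma~\ref{lem:rh} first from a jump time $s\in\mathcal T$ to $t_{i+1}$, and then from $t_{i+1}$ to $t_j$. This gives
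\[
\big(P_{t_{i+1}-s}(u\one_{O^c})(X_s)\big)^m\le C\,\E[I_{ij}u(X_{i+1})^m\,|\,\cF_s]\le CY_s .
\]
By H\"older's inequality and Doob's inequality in $L^m$, this part contributes at most
\[
C\,\E_i\big[|\mathcal T|\sup_sY_s^{1/m}\big]\le Ck_l^{1-1/p}\big(\E_i\sup_sY_s^{m}\big)^{1/p}\le Ck_l^{1-1/p}\big(\E_i[I_{ij}|\varphi(X_j)|^p]\big)^{1/p}.
\]
If $\gamma=0$, then $\mathcal T$ is empty.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:td}]
We have $|\cS f_j|\le\|f_j\|_\infty$. By \eqref{eq:res} and Lemma~\ref{lem:step}, $\|f_i^*\|_\infty\le B+C\sum_{j>i}k_{j-i}\|f_j^*\|_\infty$. The first claim follows from \eqref{eq:gron} with time reversed. The same two facts give $|\delta^f|\le C$.

Put $Y^j_s=P_{t_j-s}\cS f_j(X_s)$. Then
\[
\TD_i^f=\Delta\sum_{j>i}(Y^j_{t_{i+1}}-Y^j_{t_i})+R_i-f_i(X_i,a_i)\Delta .
\]
By \eqref{eq:BP}, the drift of $Y^j$ is at most $Ck(t_j-s)$ in absolute value. By Lemma~\ref{lem:noise}(i), (iv) and \eqref{eq:k}, the predictable quadratic variation of its martingale part grows at rate at most $C/(t_j-s)+Ck(t_j-s)$. Since $k_l\le C/l$, we get $\E_i(Y^j_{t_{i+1}}-Y^j_{t_i})^2\le C/l$ for $l=j-i\ge2$. For $l=1$ this holds because $|Y^j|\le R$. By Minkowski's inequality, the first term of $\TD_i^f$ has conditional $L^2$ norm at most $C\Delta\sum_{l\le L}l^{-1/2}\le C\sqrt\Delta$. The other two terms satisfy the same bound.
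\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:M}]
(i) Write $l=j-i$, $x_l=\E_i|\varphi_j(X_j)|^p$ and $y_l=\E_i[I_{ij}|\varphi_j(X_j)|^p]$. Since $c/(p-1)=\kappa/2$, H\"older's inequality gives
\[
\Big(\sum_lk_lx_l^{1/p}\Big)^p\le\Big(\sum_lk_l\Big)^{p-1}\sum_lk_lx_l,\qquad
\Big(\sum_lk_l^{1-1/p}y_l^{1/p}\Big)^p\le\Big(\sum_l\frac{k_l}{(l\Delta)^{\kappa/2}}\Big)^{p-1}\sum_l(l\Delta)^cy_l .
\]
Both prefactors are bounded independently of $\Delta$, and $k_l\le C(l\Delta)^c/l$. Lemma~\ref{lem:step} therefore yields
\[
|(\cD\varphi)_i|^p\le C_0\sum_{j>i}\E_i\big[w_{ij}|\varphi_j(X_j)|^p\big].
\]
Multiply by $\Delta M_i$, take expectations and sum over $i$. The claim follows because $\sum_{i<j}M_iw_{ij}\le M_j/\lambda$.

(ii) Let $\ell=(l\Delta)^{1/\alpha}$, and let $Y$ be the increment of $X-Z$ over step $i$. Apply Chebyshev's inequality to the compensated jumps with $|\gamma|\le\ell$, and Markov's inequality to the rest of $Y$. By \eqref{eq:k}, $\PP(|Y|>\ell/2\,|\,\cF_{t_i})\le C\Delta k(l\Delta)\le C/l$. Hence
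\[
\E_iI_{ij}\le\one\{l\le d\}+\PP(|Z_1|>l^{1/\alpha}/2)+C/l .
\]
The right-hand side is at most $C_d/l$, and so
\begin{equation}\label{eq:Ew}
\E_iw_{ij}\le C(l\Delta)^{c/2}/l .
\end{equation}
If $\alpha=2$, then $\E|Z_1|^4\le3d^2$, so the first two terms are at most $C\min(1,d^2/l^2)$. Moreover,
\[
(l\Delta)^c\min(1,d^2/l^2)\le\Delta^{c/2}d^{1+c/2}\,(l\Delta)^{c/2}/l .
\]
Thus the constant in \eqref{eq:Ew} is independent of $d$ if $\alpha=2$ and $\Delta\le d^{-1-2/c}$. The same is plainly true if $I_{ij}$ is omitted.

The Burkholder--Rosenthal inequality \citep[Section 21]{Bur} states that nonnegative $\cF_{t_{i+1}}$-measurable variables $z_i$ satisfy $\E(\sum z_i)^s\le C_s\E(\sum\E_iz_i)^s+C_s\sum\E z_i^s$ for $s\ge1$. Apply it to $z_i=M_iw_{ij}$, $i<j$. Using $w_{ij}\le2$, \eqref{eq:Ew} and Jensen's inequality, we obtain
\[
\E M_j^s\le C+C\sum_{l=1}^j\frac{(l\Delta)^{c/2}}{l}\,\E M_{j-l}^s .
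\]
Now \eqref{eq:gron} bounds the moments. The comparison of norms follows from $M\ge1$ and H\"older's inequality.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:con}]
The weight $M_i$ is determined before $a_i$ is drawn, and $\mu\ge1/A$. So Jensen's inequality gives
\begin{equation}\label{eq:avg}
\Big\|\int|\varphi|\,da\Big\|_M\le A\|\varphi\|_M
\end{equation}
for every function $\varphi$ of time, state and action. By \eqref{eq:S}, $\|\cS f-\cS g\|_M\le A^2\|f-g\|_M$. By \eqref{eq:res}, $\delta^f-\delta^g+(f-g)=\cD(\cS f-\cS g)$. By Lemma~\ref{lem:M}(i) and the choice of $\lambda$, the operator $\cD$ has norm at most $1/(2A^2)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:cov}]
Let $v_i(x)=\E^\pi[\sum_{j\ge i}\Delta\varphi_j(X_j)\,|\,X_i=x]$ and $G_i=(v_i-P_\Delta v_{i+1})/\Delta$. Then $G$ is bounded and $v_i=\Delta\sum_{j\ge i}P_{t_j-t_i}G_j$. The Bellman equation for $v$ reads
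\[
G=\varphi+\int(\cD G)\,\pi\,da .
\]
By \eqref{eq:avg} and Lemma~\ref{lem:M}(i), $\|G\|_M\le\|\varphi\|_M+\|G\|_M/2$. By Lemma~\ref{lem:rh} under the behavior policy,
\[
\E v_0(X_0)\le\sum_j\Delta\,\E P_{t_j}|G_j|(X_0)\le C\|G\|_p\le C\|\varphi\|_M .
\]
For the unweighted bound, use this with an exponent $p<s$ and apply Lemma~\ref{lem:M}(ii). For the last claim, take $\varphi=\int|f-f^*|\,da$ and use \eqref{eq:gap} and \eqref{eq:avg}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The left-hand side is always at most $C$, so we may assume $n\ge n_0$. Let $g\in\cH$ minimize $\|g-f^*\|_2$, and let $\epsilon$ be the expression in parentheses in the theorem. Since $\delta^{f^*}=0$ and $p<2$, Proposition~\ref{prop:con} and Lemma~\ref{lem:M}(ii) give
\[
\|\delta^g\|_M\le\tfrac32\|g-f^*\|_M\le C\epsilon .
\]

Fix $f\in\cH$ and put $x_f=\|f-g\|_M$. Write $\delta^f+\delta^g=-(f-g)+(\delta^f-\delta^g+f-g)+2\delta^g$. By H\"older's inequality and Proposition~\ref{prop:con},
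\[
\E T(f,g)=\E\sum_i\Delta\,\xi_i(\delta_i^f+\delta_i^g)\le-\tfrac12x_f^p+C\epsilon\,x_f^{p-1}.
\]
Next split each temporal difference into its conditional mean and a martingale difference. By Lemma~\ref{lem:td}, H\"older's inequality and Lemma~\ref{lem:M}(ii),
\[
\E T(f,g)^2\le C\,\E\sum_i\Delta M_i^2|f_i-g_i|^{2p-2}
\le C\|f-g\|_p^{2p-2}\Big(\E\sum_i\Delta M_i^{\frac{2p}{2-p}}\Big)^{\frac{2-p}{p}}\le Cx_f^{2p-2}.
\]
By Chebyshev's inequality, each group average deviates from $\E T(f,g)$ by more than $Cx_f^{p-1}\sqrt{n_0/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-n_0/8)$. Take a union bound over $f$. With probability at least $1-\eta$, every $f\in\cH$ satisfies
\begin{equation}\label{eq:mom}
\widehat T(f,g)\le-\tfrac12x_f^p+C\epsilon\,x_f^{p-1}\le-\tfrac14x_f^p+C_2\epsilon^p .
\end{equation}
Since $n_0$ is odd, $\widehat T$ is antisymmetric. So \eqref{eq:mom} implies $\min_f\widehat T(g,f)\ge-C_2\epsilon^p$, and then $\widehat T(\hat f,g)\ge-C_2\epsilon^p$ by the choice of $\hat f$. Applying \eqref{eq:mom} to $\hat f$ gives $x_{\hat f}^p\le8C_2\epsilon^p$. Hence $\|\hat f-f^*\|_M\le C\epsilon$, and Proposition~\ref{prop:cov} bounds the loss in value.
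\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:regret}]
Every $\pi^f$ lies between $1/A$ and $A$. So Theorem~\ref{thm:main} applies to each epoch, conditionally on the earlier ones and with the same constant. By \eqref{eq:S},
\[
|\pi^f-\pi^*|\le\frac A\theta|q^f-q^*|\le\frac A\theta\Big(|f-f^*|+A\int|f-f^*|\,da\Big).
\]
Hence the last integral in \eqref{eq:gap} is at most $C\varphi$, where $\varphi=\int(f-f^*)^2da$. Put $s=p/(2-2\iota)>1$. By boundedness, $\varphi^s\le C\int|f-f^*|^pda$. Proposition~\ref{prop:cov} now gives
\[
V^*-V(\pi^f)\le C\|\varphi\|_s\le C\|f-f^*\|_M^{p/s}=C\|f-f^*\|_M^{2-2\iota}.
\]
By Theorem~\ref{thm:main}, the expected regret in epoch $e+1$ is at most
\[
C2^e\Big[\big(2^{-e}\log(2^{e+2}|\cH|)\big)^{1-\iota}+2^{-e}\Big]\le C2^{e\iota}\log(2^{e+2}|\cH|).
\]
Summing over $2^e\le n$ proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sa}]
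Condition on $\phi_n=\phi$, and let $U$ be the sum in \eqref{eq:sa}. By Proposition~\ref{prop:con} with $p=2$ and $g=f^*$,
\[
(\phi-\phi^*)\cdot\E U=\E\sum_i\Delta M_i(f_\phi-f^*)_i\,\delta_i^{f_\phi}\le-\tfrac12\|f_\phi-f^*\|_M^2\le-\tfrac\sigma2|\phi-\phi^*|^2 .
\]
Lemmas~\ref{lem:td} and \ref{lem:M}(ii) give $\E|U|^2\le C$. The projection is nonexpansive, so $x_n=\E|\phi_n-\phi^*|^2$ satisfies
\[
x_{n+1}\le\frac{n-1}{n+1}\,x_n+\frac{C}{\sigma^2(n+1)^2}.
\]
Multiplying by $n(n+1)$ and telescoping gives $x_{n+1}\le C/(\sigma^2(n+1))$. The bound on the value follows from Proposition~\ref{prop:cov} and $\|f_\phi-f^*\|_M\le C|\phi-\phi^*|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:phase}]
The upper bound in (i) is Theorem~\ref{thm:main}. For the upper bound in (ii), note that the return of an episode has second moment at most $4B^2$. Run each $\pi^f$ for $C\varepsilon^{-2}\log K$ episodes, estimate its value by a median of means, and keep the best. In both lower bounds, $R_i$ is $r_i\Delta$ plus independent $\mathcal N(0,\Delta)$ noise.

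\emph{Lower bound in (i).} Let $b=\gamma=0$ and $m=\lfloor\log_2K\rfloor$, and let $L$ be a multiple of $m$. Divide $[0,1]$ into $m$ equal intervals. For $v\in\{-1,1\}^m$, let $r=4\varepsilon av_l$ on the $l$-th interval. Then $f^*=r$, and $\cH$ consists of these $2^m$ functions.

Whatever actions are taken, the variables $a_iR_i$ on the $l$-th interval are independent $\mathcal N(4\varepsilon v_l\Delta,\Delta)$, and these variables are sufficient for $v$. Let $v$ be uniformly distributed. If $n\le m/(1024\varepsilon^2)$, any guess of $v_l$ is wrong with probability at least
\[
\PP\big(\mathcal N(0,1)>4\varepsilon\sqrt{n/m}\big)\ge0.45 .
\]
Let $W\in[0,1]$ be the mean fraction of time for which the returned policy takes the wrong action. Then $\E W\ge0.45$, and the loss in value is $8\varepsilon W$. By Markov's inequality, $\PP(W\le1/8)\le0.55\cdot8/7<3/4$.

\emph{Lower bound in (ii).} We use only the first coordinate, so assume $d=1$. Let $w\in(0,1)$ be small and put $\tau=w^\beta/B$. Take $b=0$, $\gamma=-aw$, and $\nu$ of total mass $1/\tau$. Assumption~\ref{ass} holds. Modulo $w$ the jumps vanish and only their compensator remains:
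\[
\frac{X_{i+1}}w\equiv\frac{X_i}w+\frac{a_i\Delta}\tau+\frac{Z_{t_{i+1}}-Z_{t_i}}{w}\pmod 1 .
\]
If $\alpha<1$, we may instead use $\gamma=0$ and $b=aB$. This gives the same recursion with $\tau=w/B$, and the argument below then applies with $\beta=1$.

Choose a smooth $1$-periodic function $\psi$ with $|\psi'|\le1$, such that $|\psi'(y)|=1$ whenever the distance from $y$ to $\frac12\mathbb Z$ is at least $1/(4K)$. For $v=1,\dots,K$ put
\[
y_v(x)=\frac xw-\frac v{2K},\qquad\varphi_v(x)=1-|\psi'(y_v(x))|,\qquad J_i^v(x)=\frac{(1-t_i)^2}2+\tau(1-t_i)\psi(y_v(x)).
\]
The sets $\{\varphi_v>0\}$ are disjoint, so $\sum_v\varphi_v\le1$. Define the reward rate of model $v$ by
\[
r_i^v(x)=-\max_a\Delta^{-1}\,\E\big[J^v_{i+1}(X_{i+1})-J^v_i(x)\,\big|\,X_i=x,\ a_i=a\big].
\]
Since $J^v_L=0$, the function $J^v$ is exactly the optimal value function of model $v$. Let $f^v$ be the corresponding $f^*$, and put $\cH=\{f^1,\dots,f^K\}$.

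By scaling, $|\E\psi(y+Z_\Delta/w)-\psi(y)|\le\Delta w^{-\alpha}\|\cL^0\psi\|_\infty$. Taylor's formula therefore gives
\[
r_i^v=(1-t_i)\varphi_v+O(\omega),\qquad f^v_i=(1-t_i)\big(\varphi_v+a\psi'(y_v)\big)+O(\omega),\qquad J_0^v=\tfrac12+O(\omega),
\]
where $\omega=\tau+\Delta/\tau+\tau w^{-\alpha}$ and the implied constants depend only on $\psi$. Because $\beta>\alpha$, the term $\tau w^{-\alpha}=w^{\beta-\alpha}/B$ tends to zero with $w$. Choose $w$, and then any sufficiently small $\Delta$, so that all three errors are at most $1/K$. Then $|r^v|\le2$, $|f^v|\le2$ and $\E_iR_i^2\le4\Delta$, as required.

The dynamics are the same in all $K$ models. If a policy $\pi$ is $\frac14$-optimal in model $v$, then
\[
\E^\pi\sum_i\Delta\varphi_v(X_i)\ge\frac14-\frac2K\ge\frac18 .
\]
Since $\sum_v\varphi_v\le1$, any one policy is $\frac14$-optimal in at most $8$ models.

Let $\PP_v$ be the law in model $v$ of everything that an algorithm observes and does in $n$ episodes. Let $\PP_0$ be this law when $r=0$, with the same dynamics. By the chain rule for relative entropy,
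\[
\frac1K\sum_v\mathrm{KL}(\PP_0\,\|\,\PP_v)=\frac1{2K}\sum_v\E^{\PP_0}\!\!\sum_{\text{episodes}}\sum_i\Delta\,r_i^v(X_i)^2\le\frac nK+\frac n{K^2}\le\frac{2n}K .
\]
By Pinsker's inequality, the probability of success, averaged over $v$, is at most $8/K+\sqrt{n/K}$. This is less than $1/2$ when $n\le K/8$.
\end{proof}

\end{document}
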